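# Approximating an Agent at Every Stage of Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epstein and Betke model agents as sets of strings. They show that an agent $B$ can be traded for an agent $B'$ that has the same interaction and carries only the information which that interaction reveals about $B$. Their $B'$, like those given by later results, is tailored to one state of knowledge. We show that a single $B'$ serves all the states through which a learning observer passes. The observations may have any length and any amount of information about the halting problem. For $m$ observations that reveal $G$ bits about $B$, the error is $O(s+\min\{ms,\sqrt{Gs}\})$, where $s$ is a logarithmic term. Both terms of the minimum are optimal, and the result fails for states of knowledge that are not nested.

## 1 Introduction

In Shannon's rate-distortion theory, the cost of an approximate description is a mutual information. Vereshchagin and Vitányi [VV10] proved the counterpart in Algorithmic Information Theory: if a string $x$ lies in a set $B$ from a simple family, then it lies in a set $B'$ from that family whose Kolmogorov complexity $C(B')$ is at most about $I(x:B)$. Epstein and Betke [EB11] developed this into approximation theorems for agents. Their Theorem 2 lets a player $A$ build a substitute $B'$ for its opponent $B$ from one game $x$, with $C(B'|A)$ at most about $I(x:B|A)$. Their Theorems 3 and 4 give simple agents that interact with $A$, with an error logarithmic in the Levin complexity of $A$. Later work of Epstein and Levin [Lev16, Eps19] bounded errors of this kind by information about the halting problem, and Epstein applied it to games [Eps24].

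Each of these results makes $B'$ simple relative to one state of knowledge. When the observer learns something, the theorem must be applied again, and it may return an unrelated agent. The closest results for several conditions address different problems. Muchnik [Muc02] gave one code that is optimal for two conditions, but the object being coded stays fixed. Muchnik and Romashchenko [MR10] studied which complexity properties survive the removal of an independent string, chiefly for stochastic tuples.

In this paper, we let the observer pass through growing states of knowledge $h_0,\dots,h_m$ (Sec. 2). Our main result (Th. 3) gives one substitute $B'$ with
$$C(B'|h_i)\le C(B|h_i)-C(B|x,h_m)+\epsilon\qquad\text{for all } i\le m.$$
The case $m=0$ contains Theorems 2 and 3 of [EB11]. The error stays logarithmic for every fixed $m$, and it is of square root order for long histories. After reviewing the background (Sec. 3), we construct small sets of players that remain useful whatever is observed later (Sec. 4). We use them to extend all three theorems of [EB11] (Sec. 5). We then show that the error is optimal (Th. 4) and that the states of knowledge must be nested (Th. 5).

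## 2 Interactions and Histories

Following [EB11], a *player* is a set of binary strings of length $n$, and the *interactions* of players $A$ and $B$ are the members of $A\cap B$. A *player space* $\mathcal B$ is a set of players.

### 2.1 Rules

A substitute for $B$ must keep some property of $B$. A *rule* $\rho$ is a program that enumerates $\mathcal B$, giving each player as a complete list of strings. It also decides a relation "$B$ *suits* $x$" between players $B\in\mathcal B$ and finite objects $x$. The theorems of [EB11] concern three rules:

- (a) $B$ suits a string $x$ if $x\in B$;
- (b) $B$ suits a player $A$ if $A\cap B\ne\emptyset$;
- (c) $B$ suits a player $A$ if $0<|A\cap B|\le c$.

### 2.2 Histories

A *history* is any sequence of strings $y_0,\dots,y_m$. The string $y_0$ is the observer's initial knowledge, and the others are observations. The *state of knowledge* at stage $i$ is the tuple $h_i=\langle y_0,\dots,y_i\rangle$.

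*Example 1 (Chess Match).* Judit, $A$, plays Mikhail, $B$. She starts by knowing her own strategy, so $y_0=A$. Her observations may be the moves of one game, the games of a match, or books about Mikhail's openings. Nothing is assumed about how they were produced.

## 3 Background in Algorithmic Information Theory

We write $l(x)$ for length and $C(x|y)$ for plain Kolmogorov complexity [LV08]. Finite sets are encoded as sorted lists. Information is $I(x:z|y)=C(z|y)-C(z|x,y)$, with $y$ omitted when empty. For the halting oracle $\mathcal H$ we put $I(x:\mathcal H)=C(x)-C(x|\mathcal H)$. The Levin complexity $C_t(x)$ is the least value of program length plus log running time, over programs that print $x$. Logarithms are binary, and hidden constants depend only on the universal machine. Rules (a) and (b) can be given length $O(C(\mathcal B)+1)$, and rule (c) needs $O(\log c)$ more bits.

We use three standard facts.

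- Fewer than $2^{r+1}$ objects $z$ have $C(z|y)\le r$, and they can be enumerated from $y$ and $r$.
- If a $b$-bit program, given $y$, enumerates at most $M$ objects, then each has $C(z|y)\le\log M+O(b+1)$.
- $C(x)+C(z|x)=C(z)+C(x|z)+O(\log C(x,z))$.

The statements that we extend are the following. Our proofs do not use them.

**Theorem 1 ([EB11], Theorems 2 and 3).** *Let $A$ and $B\in\mathcal B$ be players.*

1. *If $x\in A\cap B$ and $C(\mathcal B)=O(\log n)$, then some $B'\in\mathcal B$ contains $x$ and has $C(B'|A)\le I(x:B|A)+O(s)$ and $C(B'|A,x)=O(s)$, where $s=\log C(B|A)+\log n$.*
2. *If $A\cap B\neq\emptyset$, then some $B'\in\mathcal B$ meets $A$ and has $C(B')\le I(A:B)+O(\log C(B)+\log C_t(A)+C(\mathcal B))$.*

## 4 Testing Player Strategies

To save $k$ bits, one would like to keep about a $2^{-k}$ fraction of the candidate players. This selection must be made at stage 0. A later observation narrows the candidates to a shorter list, and that list may miss the selection completely. We therefore need selections whose members can stand in for lists to which they do not belong.

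Fix a rule, an integer $N\ge2$, and a finite set $X$ with $|X|\le2^N$. We define *tests* by induction.

- A test of level 0 is an element $x\in X$. Its *size* is 1. A player passes it by suiting $x$.
- A test of level $j+1$ is a sequence of $q$ tests of level $j$, all of the same size $\sigma$, where $q$ is a power of two. Its size is $q\sigma$. A player passes it by passing at least $4N$ of its $q$ terms.

All sizes are powers of two. A test of level $j$ and size $\sigma$ is determined by its $\sigma$ leaves and, at each of $j$ levels, by $\sigma$ bits marking where the groups begin. So for $j\le N$ there are at most $2^{2N\sigma}$ such tests.

Let $R$ and $L$ be finite sets of players, and let $d>0$. We call $R$ a *$(j,d)$-net* for $L$ if the following holds for every test of level $j$: when the test has size $\sigma$ and at least $d\sigma$ members of $L$ pass it, some member of $R$ passes it. This is a variant of the $\varepsilon$-nets of [HW87], in which $R$ need not lie inside $L$. Every set is a net for itself, and a net for $L$ is a net for each subset of $L$.

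The next lemma trades one level for a reduction in size. Its proof combines greedy covering with Maurey's idea of replacing an average by a small sample [Pis81]. Put $\Delta=130N^2$.

**Lemma 1.** *Let $j\le N$, $d\ge1$, and $|L|,|R|\le2^N$. If $R$ is a $(j+1,d/\Delta)$-net for $L$, then $R$ contains a $(j,d)$-net for $L$ with at most $\Delta|L|/d$ members.*

*Proof.* If $|L|<d$, the empty set will do, so assume $|L|\ge d$. Only sizes $\sigma\le|L|/d$ matter, and there are at most $N+1\le2N$ of them. Fix one. Call a test of level $j$ and size $\sigma$ *popular* if at least $d\sigma$ members of $L$ pass it.

Let $\mathcal S$ be any nonempty set of popular tests, and let $w(P)$ be the fraction of $\mathcal S$ passed by player $P$. We claim that
$$w(P)\ge\frac{d\sigma}{32|L|}\quad\text{for some }P\in R.\tag{1}$$

We have $\sum_{P\in L}w(P)\ge d\sigma$. Discard the terms below $d\sigma/(2|L|)$, and sort the rest as $w_1\ge w_2\ge\cdots$. Their sum is at least $d\sigma/2$. Since $\sum_{a\le2^N}1/a\le2N$, some index $a$ has $aw_a\ge d\sigma/(4N)$. Put $\theta=w_a$, so that $d\sigma/(2|L|)\le\theta\le1$. Let $q$ be the power of two with $8N\le q\theta<16N$.

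Draw $q$ tests independently and uniformly from $\mathcal S$. They form a test $T$ of level $j+1$ and size $q\sigma$. Let $Y$ be the number of its terms passed by a given player $P$. We apply Markov's inequality to $2^{-Y}$ and to $2^Y$. If $w(P)\ge\theta$, then
$$\Pr[Y<4N]\le2^{4N}(1-\theta/2)^q\le(2/e)^{4N}<3^{-N}.$$
If $w(P)<\theta/16$, then
$$\Pr[Y\ge4N]\le2^{-4N}(1+\theta/16)^q\le(e/16)^N<3^{-N}.$$
As $|L\cup R|\le2^{N+1}<3^N$, some outcome $T$ is passed by every $P\in L$ with $w(P)\ge\theta$, and by no $P\in R$ with $w(P)<\theta/16$. The number of members of $L$ that pass this $T$ is at least
$$a\ge\frac{d\sigma}{4N\theta}>\frac{d}{64N^2}\,q\sigma\ge\frac d\Delta\,q\sigma.$$
By hypothesis, some $P\in R$ passes $T$. This player has $w(P)\ge\theta/16$, which proves (1).

Now start with all the popular tests. Choose a player by (1), delete the tests it passes, and repeat while any test remains. After $\lceil64N|L|/d\rceil\le65N|L|/d$ choices, at most $2^{2N\sigma}e^{-2N\sigma}<1$ tests remain. The players chosen for all sizes $\sigma$ form the required net. ∎

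## 5 Player Approximation Along a History

We first show that if $2^k$ suitable players obey a complexity bound at each stage, then one suitable player beats every bound by about $k$ bits. The lists of simple players can only be enumerated, so we process them in blocks whose lengths are powers of two. This device comes from on-line covering arguments [VV10, VS17].

**Theorem 2.** *Let $\rho$ be a rule, $X$ a finite set, $x\in X$, and $y_0,\dots,y_m$ a history. Let $k,r_0,\dots,r_m$ be natural numbers. Suppose that at least $2^k$ players $B\in\mathcal B$ suit $x$ and satisfy $C(B|h_i)\le r_i$ for all $i$. Then some $B'\in\mathcal B$ suits $x$, has $C(B'|x,h_m,X)\le\epsilon$, and satisfies*
$$C(B'|h_i,X)\le r_i-k+\epsilon\qquad\text{for all }i\le m.$$
*Here $\epsilon=O((m+1)\log N+l(\rho))$ and $N=2+m+\lceil\log|X|\rceil+\max_ir_i$.*

*Proof.* The *parameters* $\rho,N,m,k,r_0,\dots,r_m$ can be described in $O((m+1)\log N+l(\rho))$ bits. Let
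$$L_i=\{P\in\mathcal B: C(P|h_u)\le r_u\text{ for all }u\le i\}.$$
These sets decrease with $i$, and $|L_i|<2^{r_i+1}\le2^N$. Fix an algorithm that enumerates $L_i$ without repetition from $h_i$ and the parameters. Put
$$d_i=2^kN^{-(m+1)}\Delta^{-(m-i)}.$$
If $d_0<1$, then $k=O((m+1)\log N)$, and the first member of $L_m$ that suits $x$ satisfies the theorem. So assume $d_0\ge1$.

*Blocks.* A *block* of an enumeration is the set of terms in positions $a2^b+1,\dots,(a+1)2^b$, for integers $a,b\ge0$, provided all these terms appear. In an enumeration of fewer than $2^N$ terms, each term lies in at most $N$ blocks. The binary expansion of the number of terms shows that at most $N$ blocks cover all the terms.

We build a forest. Its nodes of depth 0 are the blocks of $L_0$. The children of a node $Q$ of depth $i<m$ are the blocks of $L_{i+1}\cap Q$, enumerated in the order of $L_{i+1}$. By induction on $i$:

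- the nodes of depth $i$ are subsets of $L_i$, and each player lies in at most $N^{i+1}$ of them;
- $L_i$ is covered by at most $N^{i+1}$ nodes of depth $i$.

*Nets.* We assign to each node $Q$ of depth $i$ an $(m-i,d_i)$-net $R_Q$ for $Q$, with $|R_Q|\le\Delta|Q|/d_i$. At depth 0, Lemma 1 with $R=L=Q$ gives such a net inside $Q$. At depth $i>0$, the net of the parent is an $(m-i+1,d_i/\Delta)$-net for $Q$. So Lemma 1 gives $R_Q$ inside the net of the parent.

In both cases we take the first valid subset in a fixed order. It can be found by exhaustive search, since only finitely many tests of the given level have size at most $|Q|/d_i$.

Let $R_i$ be the union of the nets of depth $i$. Then $R_0\supseteq\dots\supseteq R_m$, and
$$|R_i|\le\Delta N^{i+1}|L_i|/d_i\le2^{r_i+1-k}(N^2\Delta)^{m+1}.$$
The construction down to depth $i$ uses only $h_i$, $X$, and the parameters. Hence $R_i$ can be enumerated from these data, and every $P\in R_i$ has $C(P|h_i,X)\le r_i-k+\epsilon$.

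*The substitute.* At least $2^k$ members of $L_m$ suit $x$. So some node $Q$ of depth $m$ contains at least $2^k/N^{m+1}=d_m$ of them. Since $R_Q$ is a $(0,d_m)$-net for $Q$, one of its members suits $x$. Let $B'$ be the first player in the enumeration of $R_m$ that suits $x$. Then $C(B'|x,h_m,X)\le\epsilon$, and $B'$ lies in every $R_i$. ∎

We turn to the main result. At stage $i$, the amount that the observer has yet to learn about $B$, from $x$ and the remaining observations, is $C(B|h_i)-C(B|x,h_m)$. We show that one substitute costs no more than this at every stage. The error involves the *gain* of the history,
$$G=\max_i\big(C(B|h_0)-C(B|h_i)\big),$$
which lies between 0 and $C(B|h_0)$.

**Theorem 3.** *Let $\rho$ be a rule, $X$ a finite set, $x\in X$, and $y_0,\dots,y_m$ a history. If $B\in\mathcal B$ suits $x$, then some $B'\in\mathcal B$ suits $x$, has $C(B'|x,h_m,X)\le\epsilon$, and satisfies*
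$$C(B'|h_i,X)\le C(B|h_i)-C(B|x,h_m)+\epsilon\qquad\text{for all }i\le m.\tag{2}$$
*Here $\epsilon=O\big(l(\rho)+s+\min\{ms,\sqrt{Gs}\}\big)$ and $s=\log\big(2+m+\log|X|+C(B|h_0)\big)$.*

*Proof.* Put $r_i=C(B|h_i)$. Since $r_i\le r_0+O(1)$, the number $N$ of Theorem 2 has $\log N=O(s)$. Let $M$ be the number of players $P\in\mathcal B$ that suit $x$ and have $C(P|h_i)\le r_i$ for all $i$, and put $k=\lfloor\log M\rfloor$. These players include $B$. They can be enumerated from $x$, $h_m$, $\rho$ and the $r_i$, without using $X$. Therefore
$$C(B|x,h_m)\le k+O((m+1)s+l(\rho)).$$
Theorem 2 now gives the claim with error $O((m+1)s+l(\rho))$.

For the other bound, put $g=s+\sqrt{Gs}$. Mark stage 0. Going through the stages in order, mark $i$ whenever $r_i$ is at least $g$ below its value at the previous mark. Mark stage $m$ as well. There are at most $G/g+2=O(g/s)$ marks, so their positions take $O(g)$ bits.

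Group the observations between consecutive marks into single observations. Each state of the resulting history and the corresponding marked state $h_i$ can be converted into each other with $O(g)$ bits. Apply the first paragraph to this shorter history. It gives a suitable $B'$ that satisfies the bound on $C(B'|x,h_m,X)$, and satisfies (2) at all marked stages, with error $O(g+l(\rho))$.

Finally, let $i$ be unmarked, and let $u$ be the last mark before it. Then $C(B'|h_i,X)\le C(B'|h_u,X)+O(s)$ and $r_u<r_i+g$. So (2) also holds at $i$ with error $O(g+l(\rho))$. ∎

Part 1 of Theorem 1 is the case of rule (a) with $m=0$, $y_0=A$ and $X=\{0,1\}^n$. Under the same hypotheses, its inequality can now be made to hold after every move of the game, for the same $B'$.

**Corollary 1.** *Let $B\in\mathcal B$ with $C(\mathcal B)=O(\log n)$. Let $x\in A\cap B$ consist of $m$ moves of equal length, and write $x_{1:i}$ for the first $i$ moves. Then some $B'\in\mathcal B$ contains $x$, has $C(B'|A,x)\le\epsilon$, and satisfies*
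$$C(B'|A,x_{1:i})\le I(x:B|A,x_{1:i})+\epsilon\qquad\text{for }0\le i\le m.$$
*Here $\epsilon=O(s+\min\{ms,\sqrt{ns}\})$ and $s=\log(2+n+C(B|A))$.*

*Proof.* Use rule (a), $X=\{0,1\}^n$ and $y_0=A$, with the moves as observations. Then $C(X)=O(\log n)$, $m\le n$, and $G\le n+O(\log n)$. ∎

*Example 2 (One Impersonator).* After her game with Mikhail, Judit builds one impersonator who could have played the same game. Go back to any position of that game. Given the moves so far, describing the impersonator costs her no more than the remaining moves reveal about Mikhail, up to $\epsilon$ bits. Theorem 1 would supply a separate impersonator for each position.

The second part of Theorem 1 extends in the same way. The Levin complexity of $A$ can also be exchanged for its halting information, as in [Lev16]. In neither form is there a corresponding term for the history.

**Corollary 2.** *Let $B\in\mathcal B$ meet $A$, and let $y_0,\dots,y_m$ be a history. Then some $B'\in\mathcal B$ meets $A$ and satisfies, for all $i\le m$,*
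$$C(B'|h_i)\le C(B|h_i)-C(B|A,h_m)+O\big(C(\mathcal B)+s+\min\{ms,\sqrt{Gs}\}\big),$$
*where $s=\log(2+m+C_t(A)+C(B|h_0))$. The statement also holds with $C(A)$ in place of $C_t(A)$, if $I(A:\mathcal H)$ is added to the right side.*

*Proof.* Use rule (b) with $x=A$. For the first statement, let $X=\{z:C_t(z)\le C_t(A)\}$. This set is computable from the number $C_t(A)$, and $\log|X|=O(C_t(A)+1)$.

For the second statement we use a standard construction from algorithmic statistics [VS17]. Put $a=C(A)$, and enumerate the objects of complexity at most $a$. Let $M$ be their number, and let $\nu<M$ be the position of $A$, counted from zero. Written with $a+1$ bits, $M$ begins with $v1$ and $\nu$ begins with $v0$, for some string $v$. Let $X$ consist of the first $v10\dots0$ objects, reading this as an $(a+1)$-bit number. Then $A\in X$, $\log|X|\le a+1$, and $C(X)\le l(v)+O(s)$.

The oracle $\mathcal H$ computes $M$ from $a$, so $C(A|\mathcal H)\le a-l(v)+O(s)$. Hence $C(X)\le I(A:\mathcal H)+O(s)$. Removing $X$ from the condition in (2) costs $C(X)+O(s)$ bits. ∎

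Theorem 2 with rule (c) and the first choice of $X$ likewise extends Theorem 4 of [EB11] to histories. For a single empty state of knowledge, the second part of Corollary 2 is a bound of the Epstein–Levin type, with a coarser logarithmic term than in [Lev16].

## 6 Limits of Player Approximation

We show that neither term of the minimum in Theorem 3 can be lowered, even when the observations are the moves of the game. The reason is that a player can store information in the *schedule* on which it reveals itself, and a substitute must keep the same schedule.

**Theorem 4.** *Let $p$ be sufficiently large, and let $J\ge p$ be a power of two. There are two instances of Theorem 3, with rule (a), $X=\{0,1\}^n$, $s=\Theta(\log J)$ and $l(\rho)=O(s)$, in which no $B'\in\mathcal B$ containing $x$ satisfies (2) unless $\epsilon=\Omega(ps)$. In the first, $m=3p$, so $\epsilon=\Omega(ms)$. In the second, $G=O(p^2s)$, so $\epsilon=\Omega(\sqrt{Gs})$.*

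*Proof.* Put $g=p\log J$. Each instance uses vectors $e_1,\dots,e_J$ with $b$ entries and a common sum $\lambda$.

- In the first, $b=3$, $\lambda=2Jg$, and $e_a=(ag,\,2(J-a)g,\,ag)$.
- In the second, $b=2J$ and $\lambda=2g$. The vector $e_a$ equals $g$ in positions $a$ and $2J+1-a$, and is zero elsewhere.

Whenever $a'\ne a$, there is a position $u$ such that the entries after $u$ sum to at least $g$ more in $e_{a'}$ than in $e_a$. In the first instance, take $u=1$ if $a'<a$, and $u=2$ otherwise. In the second, take $u=2J+1-a$ if $a'<a$, and $u=a$ otherwise.

A game has $p$ rounds of $b$ moves, and each move has $\lambda$ bits. Thus $m=pb$ and $n=pb\lambda=\Theta(Jp^2\log J)$, so $\log n=\Theta(\log J)$. A *schedule* $\alpha\in\{1,\dots,J\}^p$ selects, in the $u$th move of round $j$, the first $e_{\alpha_j}(u)$ positions. A player of $\mathcal B$ is the set of all games with prescribed bits in the positions selected by one schedule. So $C(\mathcal B)=O(\log n)$. Let $f_\alpha(i)$ be the number of selected positions after the first $i$ moves.

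Choose a game $x$ with $C(x)\ge n$. Let $y_0$ be empty, and let $y_1,\dots,y_m$ be the moves of $x$. Exactly $J^p=2^g$ players contain $x$, one for each schedule. Choose among them a player $B$ with $C(B|x,h_m)\ge g$, and let $\alpha$ be its schedule. Given $h_i$, this player is described by $\alpha$ and $f_\alpha(i)$ further bits. Therefore
$$C(B|h_i)-C(B|x,h_m)\le f_\alpha(i)+O(\log n).\tag{3}$$
Also $G\le C(B|h_0)\le g+p\lambda+O(\log n)$. This gives $s=\Theta(\log J)$ in both instances, and $G=O(p^2s)$ in the second. Conditioning on $X$ changes complexities by only $O(\log n)$.

Let $B'\in\mathcal B$ contain $x$. If $B'=B$, then (2) forces $\epsilon\ge g-O(\log n)$.

Otherwise the schedule $\alpha'$ of $B'$ differs from $\alpha$ in some round. Every later round has $\lambda$ selected positions under both schedules, so some stage $i$ of that round has $f_{\alpha'}(i)\ge f_\alpha(i)+g$. We can recover $x$ from its first $i$ moves, a program for $B'$ given $h_i$, and the later bits that $B'$ leaves free. Hence
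$$n\le C(x)\le n-f_{\alpha'}(i)+C(B'|h_i)+O(\log n).$$
So $C(B'|h_i)\ge f_\alpha(i)+g-O(\log n)$. By (3), we again have $\epsilon\ge g-O(\log n)$. For large $p$ this is $\Omega(ps)$. ∎

Next, suppose that two observers start with no knowledge and make different observations $y$ and $y'$. Theorem 3, applied to the history $(\text{empty},y,y')$, gives a substitute that serves the empty state and $y$ with logarithmic error. Another substitute serves the empty state and $y'$. There may be none that serves all three.

**Theorem 5.** *For all large $p$ and $n=3p^2$, there are a player space with $C(\mathcal B)=O(\log n)$, a player $B\in\mathcal B$ with $C(B)=O(n)$, a string $x\in B$, and strings $y,y'$ with the following property. For every $B'\in\mathcal B$ containing $x$, some $w\in\{\text{empty},y,y'\}$ has*
$$C(B'|w)\ge C(B|w)-C(B|x,y,y')+p/2-O(\log n).$$

*Proof.* Let $V=\{0,1\}^{3p}$, and regard strings of length $n$ as elements of $V^p$. The players are the products of $p$ two-element subsets of $V$. A player containing $x$ has the form $\prod_j\{x_j,v_j\}$ with $v_j\ne x_j$. Let $W_j(x)$ be the set of values $v_j$ that occur in such players $P$ with $C(P|x)\le2p$. Then $|W_j(x)|<2^{2p+1}$ and $x_j\notin W_j(x)$.

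Choose $x$ uniformly. For each $j$ independently, choose a uniform set $S_j\subseteq V$ containing $x_j$, and let $S_j'$ be the symmetric difference of $S_j$ and $W_j(x)$. Put $y=(S_1,\dots,S_p)$ and $y'=(S'_1,\dots,S'_p)$. The pairs $(x,y)$ and $(x,y')$ have the same distribution, and given $y$, the string $x$ is uniform in $\prod_jS_j$.

Call $(x,y)$ *good* if
$$C(x)\ge n-4,\qquad C(x|y)\ge\sum_j\log|S_j|-4,\qquad \left|\frac{|S_j|}{|V|}-\frac12\right|\le\frac1p\ \text{ for all }j.$$
By counting, the first two conditions each fail with probability at most $1/8$. By Chebyshev's inequality, the third fails with probability $o(1)$. So we can fix an outcome in which both pairs are good.

The products $\prod_j|S_j|$, $\prod_j|S'_j|$ and $\prod_j(|S_j\cap S_j'|-1)$ are now all $\Theta(2^{n-p})$. The last one counts the players that contain $x$ and lie inside $\prod_j(S_j\cap S_j')$. Choose $B$ among them with $C(B|x,y,y')\ge n-p-O(1)$.

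In the rest of the proof we omit terms $O(\log n)$. Counting two-element subsets gives $C(B)\le2n-p$ and $C(B|y),C(B|y')\le2n-3p$. So $C(B|w)-C(B|x,y,y')$ is at most $n$ for empty $w$, and at most $n-2p$ for $w=y$ and $w=y'$.

Let $B'=\prod_j\{x_j,v_j\}$. If $C(B'|x)>2p$, then
$$C(B')\ge C(x)+C(B'|x)-C(x|B')\ge n+2p-p,$$
and the empty $w$ works.

Otherwise each $v_j$ lies in $W_j(x)$, and hence in exactly one of $S_j$ and $S_j'$. By symmetry, assume that $v_j\in S_j$ for at most $p/2$ indices. At every other index, $B'$ and $y$ determine $x_j$. Thus $C(B'|y)\ge C(x|y)-p/2\ge n-3p/2$, and $w=y$ works. ∎

## 7 Future Work: Branching Histories

The observations in Theorem 5 have length $2^{\Theta(\sqrt n)}$. This suffices to separate nested from branching knowledge, since Theorem 3 allows observations of any length. We do not know whether the separation persists for observations of length polynomial in $n$.

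A second question concerns Theorem 2, whose hypothesis fixes the schedule $r_0,\dots,r_m$ in advance. The examples of Theorem 4 do not bound its error from below, so that error might be reducible to a power of $\log N$.

## 8 Conclusions

We extended the approximation theorems of Epstein and Betke from one state of knowledge to a whole history. Many suitable players yield one player that is simpler at every stage (Th. 2). Any suitable player has one substitute whose cost at each stage is at most what the observer has yet to learn about the original (Th. 3). In particular, an opponent can be reconstructed by one player for all positions of a game (Cor. 1). Both forms of the error term are optimal (Th. 4), and the assumption that knowledge accumulates cannot be dropped (Th. 5).
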